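# A first-moment proof of the oracle inequality for the ℓ₁ penalty

Claude

*Autonomous unpublished manuscript*

We give a short proof of Theorem 4 of [7], an oracle inequality for ℓ₁-penalized empirical risk minimization. It concerns a convex Lipschitz loss and polynomially many bounded base functions, under a margin condition, an eigenvalue condition, and conditions on the norms and their growth. We keep these assumptions and obtain smaller constants. The idea is to leave part of the penalty inside the supremum of the empirical process. That supremum then has polynomially small expectation, and Markov's inequality finishes the proof. No concentration inequality for suprema, peeling or iteration is needed, and both probabilistic tools are proved below.

Let $X_1,\dots,X_n$, $n\ge2$, be independent observations in $\mathcal X$ with common law $P$ and empirical law $P_n$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. Throughout,
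$$
P_n^\sigma u=\frac1n\sum_{i=1}^n\sigma_iu(X_i),\qquad r=\sqrt{\frac{\log n}{n}} .
$$

The first lemma merges the classical symmetrization and contraction inequalities (see [3]). As in Meir and Zhang [5], an additive term is carried along unchanged.

**Elementary lemma 1.** *Let $T$ be countable and nonempty, and let $a:T\to\mathbb R$ be bounded above. Let $h_t,u_t$ $(t\in T)$ be uniformly bounded measurable functions with $|h_s-h_t|\le|u_s-u_t|$ pointwise for all $s,t$. Then*
$$
\mathbf E\sup_t\{a(t)+(P-P_n)h_t\}\le\mathbf E\sup_t\{a(t)+2P_n^\sigma u_t\}.
$$

*Proof.* First take a single observation $X$, and let $X'$ be an independent copy. By Jensen's inequality and the symmetry between $X$ and $X'$,
$$
\begin{aligned}
2\,\mathbf E\sup_t\{a(t)+Ph_t-h_t(X)\}
&\le\mathbf E\sup_{s,t}\{a(s)+h_s(X')-h_s(X)+a(t)+h_t(X)-h_t(X')\}\\
&\le\mathbf E\sup_{s,t}\{a(s)+a(t)+|u_s-u_t|(X')+|u_s-u_t|(X)\}\\
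&\le\mathbf E\sup_{s,t}\{a(s)+a(t)+2|u_s-u_t|(X)\}\\
&=2\,\mathbf E\sup_t\{a(t)+2\sigma_1u_t(X)\}.
\end{aligned}
$$
The third line bounds the supremum of an average of two terms by the average of their suprema. In the last line, symmetry in $s,t$ removes the absolute value. For $n$ observations, apply this to $h_t/n$ and $u_t/n$ at $X_1,\dots,X_n$ in turn, each time conditioning on the other variables and absorbing their terms in $a$. ∎

The second lemma is the usual Chernoff bound for one average.

**Elementary lemma 2.** *Let $\Psi>0$, and let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_1|\le\Psi/r$ and $\mathbf EY_1^2\le\Psi^2$. Their average $\bar Y$ satisfies, for $t>0$,*
$$
\mathbf P\big(\bar Y-\mathbf EY_1>(1+t)\Psi r\big)\le n^{-t}.
$$

*Proof.* Put $s=r/\Psi$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbf Ee^{sY_1}\le e^{s\mathbf EY_1+r^2}$. Hence $\mathbf Ee^{ns(\bar Y-\mathbf EY_1)}\le e^{nr^2}=n$. Apply Markov's inequality at the level $n^{1+t}$. ∎

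The theorem is stated without proof in [7], and extends the hinge loss result of Tarigan and van de Geer [6]. The closest proofs we know all follow symmetrization and contraction with a tail bound for a supremum. Van de Geer [8] uses Bousquet's inequality and an iterated convexity argument. In [2, Chapter 6] and [9], convexity reduces the problem to one ℓ₁-ball, and a concentration inequality is applied there. Belloni and Chernozhukov [1] use contraction for exponential moments instead. A bound on a single ball costs a fixed fraction of the oracle risk, so it does not directly give the factor $(1+\delta)/(1-\delta)$ below for small $\delta$. To treat all radii at once, [9] uses peeling, and Wegkamp and Yuan [10] apply McDiarmid's inequality to a ratio process.

From [2, 8] we borrow the passage to a point between the estimator and the oracle, together with the standard deterministic inequalities in Step 2. Localizing by a negative term inside the supremum is the offset idea of Liang, Rakhlin and Sridharan [4], whose offset is quadratic. What we have not found in earlier work is Step 3: with an ℓ₁ offset, the contracted supremum is *exactly zero* outside a rare event, so its first moment controls all radii.

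We now set up the estimation problem. Let $(\Lambda,d)$ be a metric space with $\Lambda\subset L_2(\nu)$, for a measure $\nu$ on $\mathcal X$. The loss is $\gamma_f(x)=\gamma(x,f(x))$, where $\gamma$ is convex and 1-Lipschitz in its second argument. This includes $\gamma_f=\gamma\circ f$. Write $R(f)=P\gamma_f$ and $R_n(f)=P_n\gamma_f$, and let $f_0$ minimize $R$ over $\Lambda$.

The base functions $\psi_1,\dots,\psi_m\in L_2(\nu)$ satisfy
$$
m\le n^D\ \text{ for some }D\ge1,\qquad\max_k\|\psi_k\|_\infty\le1/r .
$$
Put $f_\alpha=\sum_k\alpha_k\psi_k$. The model is $\mathcal F_m=\{f_\alpha:\alpha\in\Theta\}\subset\Lambda$, with $\Theta\subset\mathbb R^m$ convex, and the excess risk is $\mathcal E(\alpha)=R(f_\alpha)-R(f_0)$. Define
$$
\hat\Psi_n^2=\max_{k\le m}P_n\psi_k^2\vee4^2,\qquad\Psi_0^2=\max_{k\le m}P\psi_k^2\vee4^2 .
$$
The estimator is $\hat f_n=f_{\hat\alpha}$, where
$$
\hat\alpha\in\arg\min_{\alpha\in\Theta}\{R_n(f_\alpha)+\hat\lambda_n\|\alpha\|_1\},\qquad\hat\lambda_n\ge20D\hat\Psi_nr .
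$$
Subject to this bound, $\hat\lambda_n$ may depend on the data in any measurable way. We put $\lambda_n=\hat\lambda_n\Psi_0/\hat\Psi_n$.

**Margin condition.** For some $0<\beta\le1$ and some strictly increasing $g$ on $[0,\infty)$ with $g(0)=0$, the function $G=\int_0^{\cdot}g$ satisfies
$$
R(f)-R(f_0)\ge G(d^\beta(f,f_0))\qquad\text{for all }f\in\Lambda .
$$

We write $H=\int_0^{\cdot}g^{-1}$ for the convex conjugate of $G$, so that $xy\le G(x)+H(y)$ for $x,y\ge0$.

**Non-verifiable conditions** (the term is from [7]). In addition to the margin condition:

- (a) $\|f-\tilde f\|_{2,\nu}\le d^\beta(f,\tilde f)$ for all $f,\tilde f\in\mathcal F_m$.
- (b) $\|f-\tilde f\|_\infty\le(K_nd(f,\tilde f))\vee2$ for all $f,\tilde f\in\mathcal F_m$.
- (c) The smallest eigenvalue of $W\Sigma_\nu W$ is one, where $\Sigma_\nu=(\int\psi_j\psi_k\,d\nu)_{j,k}$ and $W=\operatorname{diag}(w_1,\dots,w_m)$ with all $w_k>0$.

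Fix $0<\delta<1$. With $C^2(\alpha)=D\sum_{k:\alpha_k\ne0}w_k^2$, define for $\lambda>0$
$$
V_\lambda(\alpha)=2\delta H\Big(\frac{6\lambda C(\alpha)}{\delta}\Big),\qquad
\epsilon(\lambda)=\frac{1+\delta}{1-\delta}\inf_{\alpha\in\Theta}\{\mathcal E(\alpha)+V_\lambda(\alpha)+2\lambda r\},
$$
and let $\epsilon_n=\epsilon(\lambda_n)$.

**Theorem 3.** *In this setting, suppose that the margin condition and (a)–(c) hold, and that $K_n^\beta G^{-1}(\epsilon_n)\le1$. Then*
$$
\mathbf P\big(R(\hat f_n)-R(f_0)\le\epsilon_n\big)\ge1-4/n^2 .
$$

Theorem 4 of [7] has 864 and 18 in place of 20 and 6. Since $H$ and $G^{-1}$ are nondecreasing, its hypotheses imply ours and our conclusion implies its conclusion, with $c=4$.

*Proof.* **Step 1: the size of $\hat\lambda_n$.** Because $r\psi_k^2\le|\psi_k|\le1/r$, Lemma 2 with $\Psi=\Psi_0$ applies to each of the variables $\pm r\psi_k^2(X_i)$ and $\pm\sigma_i\psi_k(X_i)$.

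Use it for $r\psi_k^2$ with $t=D+2$ and every $k$. Use it also for $-r\psi_k^2$ with $t=2$ and one $k$ maximizing $P\psi_k^2$. With probability at least $1-2/n^2$, we get
$$
\Psi_0^2-3\Psi_0\le\hat\Psi_n^2\le\Psi_0^2+(D+3)\Psi_0 .
$$
As $\Psi_0\ge4$ and $D\ge1$, this gives $\Psi_0^2/4\le\hat\Psi_n^2\le2D\Psi_0^2$, that is,
$$
\lambda_n/2\le\hat\lambda_n\le\sqrt{2D}\,\lambda_n.\tag{1}
$$

Now fix a nonrandom $\lambda=L\Psi_0r$, with $L\ge20D$, such that $\epsilon=\epsilon(\lambda)$ is finite and $K_n^\beta G^{-1}(\epsilon)\le1$. Steps 2 and 3 show that
$$
\mathbf P\big(\lambda/2\le\hat\lambda_n\le3\sqrt D\,\lambda\ \text{ and }\ \mathcal E(\hat\alpha)>\epsilon\big)\le n^{D+2-L/4}.\tag{2}
$$

**Step 2: reduction to one supremum.** Choose a nonrandom $\alpha^*\in\Theta$ within $\lambda r$ of the infimum defining $\epsilon$. Write $f^*=f_{\alpha^*}$, $\mathcal E^*=\mathcal E(\alpha^*)$ and $V^*=V_\lambda(\alpha^*)$. Then
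$$
(1-\delta)\epsilon\ge(1+\delta)\mathcal E^*+V^*+\lambda r,\tag{3}
$$
and in particular $\mathcal E^*<\epsilon$. Let $S$ be the support of $\alpha^*$. For $\alpha\in\Theta$, write $\Delta=\alpha-\alpha^*$, and let $\Delta_S$ be its restriction to $S$.

By Cauchy–Schwarz, (c), (a) and the triangle inequality for $d^\beta$,
$$
\sqrt D\,\|\Delta_S\|_1\le C(\alpha^*)\|W^{-1}\Delta\|_2\le C(\alpha^*)\|f_\Delta\|_{2,\nu}\le C(\alpha^*)\{d^\beta(f_\alpha,f_0)+d^\beta(f^*,f_0)\}.
$$
Multiply by $6\lambda$ and apply $xy\le\delta G(x)+\delta H(y/\delta)$ to both terms. The margin condition yields
$$
6\sqrt D\,\lambda\|\Delta_S\|_1\le\delta\mathcal E(\alpha)+\delta\mathcal E^*+V^*.\tag{4}
$$

Define $A=\{\alpha\in\Theta:\mathcal E(\alpha)\le\epsilon\}$ and
$$
U=\sup_{\alpha\in A}\Big\{(P-P_n)(\gamma_{f_\alpha}-\gamma_{f^*})-\frac\lambda2\|\Delta\|_1\Big\}.
$$
Since $\alpha^*\in A$, we have $U\ge0$.

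Suppose the event in (2) occurs. By continuity, some $\alpha$ on the segment from $\alpha^*$ to $\hat\alpha$ has $\mathcal E(\alpha)=\epsilon$. By convexity, its penalized empirical risk is at most that of $\alpha^*$, so
$$
R_n(f^*)-R_n(f_\alpha)\ge\hat\lambda_n(\|\alpha\|_1-\|\alpha^*\|_1)\ge\hat\lambda_n(\|\Delta\|_1-2\|\Delta_S\|_1)\ge\frac\lambda2\|\Delta\|_1-6\sqrt D\,\lambda\|\Delta_S\|_1 .
$$
Evaluating the supremum at this $\alpha$, and using (4) and then (3), gives
$$
U\ge\epsilon-\mathcal E^*-6\sqrt D\,\lambda\|\Delta_S\|_1\ge(1-\delta)\epsilon-(1+\delta)\mathcal E^*-V^*\ge\lambda r .
$$

**Step 3: the mean of $U$.** For $\alpha\in A$, the margin and growth conditions give $(K_nd(f_\alpha,f_0))^\beta\le K_n^\beta G^{-1}(\epsilon)\le1$. This holds for $\alpha^*$ too, so $K_nd(f_\alpha,f^*)\le2$. By (b), $\|f_\Delta\|_\infty\le2$ on $A$.

By continuity in $\alpha$, suprema over $A$ may be taken over a countable dense subset. Lemma 1, with $h_\alpha=\gamma_{f_\alpha}-\gamma_{f^*}$ and $u_\alpha=f_\Delta$, therefore gives
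$$
\mathbf EU\le\mathbf E\sup_{\alpha\in A}\Big\{2P_n^\sigma f_\Delta-\frac\lambda2\|\Delta\|_1\Big\}.
$$
The last supremum never exceeds 4. It equals zero when $\max_k|P_n^\sigma\psi_k|\le\lambda/4$, because $P_n^\sigma f_\Delta\le\|\Delta\|_1\max_k|P_n^\sigma\psi_k|$. Lemma 2 with $t=L/4-1$ now gives
$$
\mathbf EU\le4\,\mathbf P\Big(\max_k|P_n^\sigma\psi_k|>\frac\lambda4\Big)\le8n^{D+1-L/4}.
$$
Since $\lambda r=L\Psi_0(\log n)/n\ge8/n$, Markov's inequality shows that $\mathbf P(U\ge\lambda r)\le n^{D+2-L/4}$. This proves (2).

**Step 4: conclusion.** There is nothing to prove when $\epsilon_n=\infty$. If $\lambda_n$ is nonrandom, as when $\hat\lambda_n$ is a fixed multiple of $\hat\Psi_n$, take $\lambda=\lambda_n$. The bound in (2) is then at most $n^{-2}$, and with (1) the theorem follows.

If $\lambda_n$ is random, round it down to a multiple $\lambda=20jD\Psi_0r$, with $j\ge1$ an integer. Then $\lambda\le\lambda_n\le2\lambda$. Thus $\epsilon(\lambda)\le\epsilon_n$, the growth condition holds at $\lambda$, and (1) implies $\lambda/2\le\hat\lambda_n\le3\sqrt D\,\lambda$. Summing (2) over those $j$ to which it applies,
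$$
\mathbf P\big(\mathcal E(\hat\alpha)>\epsilon_n\big)\le\frac2{n^2}+\sum_{j\ge1}n^{3-5j}\le\frac4{n^2}.\qquad∎
$$
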